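# Refining Graph Clusterings With Noisy Labels For Any Number Of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster refinement uses noisy vertex labels to reweight a graph so that its clusters stay well connected while the connections between them weaken. Consider an $n$-vertex graph made of $k$ clusters with inner conductance $\phi$ and outer conductance $\epsilon$, whose labels are wrong independently with probability $\delta$. For constant $k$, a known polynomial-time algorithm lowers the outer conductance to $\widetilde O(\epsilon\delta)$ and keeps the inner conductance of constant order. We show that the outer conductance can be lowered to zero, with an arbitrarily small loss in $\phi$, for every $k$, every degree and every $\epsilon$. We require that $\delta$ be below a constant determined by the permitted loss, and that the clusters have at least of order $\log^2 n$ vertices. Independence is essential. With arbitrary label errors, however few, the best inner conductance attainable in polynomial time is of order $\phi/k$, unless P = NP.

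## 1. Introduction

In a good clustering of a graph, each cluster induces an expander and few edges run between clusters. If the vertices also carry noisy labels, one can try to *refine* the graph, lowering the weights of edges between clusters without harming the expansion inside them. This is harder than classifying most vertices correctly, because one misplaced vertex can destroy expansion. With $k$ clusters, a few errors may leave a vertex with only a $1/k$ fraction of its edges going to any one estimated cluster. We show that this factor of $k$ can be removed when the label errors are independent, and that in general it cannot be removed efficiently otherwise. The subsections below give the background, the precise question and our answers.

### 1.1. Relevant Literature

Judging clusters by their inner conductance goes back to Kannan, Vempala and Vetta [11]. Spectral methods recover most vertices of a well-clustered graph [8, 15, 18], but the sets they return need not be expanders. Oveis Gharan and Trevisan [14] partition a graph into expanders, with losses polynomial in $k$; see also [19] for recent work on such decompositions.

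Noisy labels have been studied mostly in random graph models [5, 13], where they have also been used to reweight edges [1]. Fichtenberger, Kapralov, Kochetkova, Lattanzi, Mazzali and Wrzos-Kaminska [6] introduced the worst-case model used here, and theirs is the closest earlier work. They give a sublinear-time classifier with error $\widetilde O(\epsilon\delta)$ and show that order $\epsilon\delta$ is necessary. They then ask whether the outer conductance can be reduced to about $\epsilon\delta$ while keeping inner conductance $\phi$.

Their answer is stated for constant $k$, clusters of comparable size, $\phi=\Omega(1)$ and small $\epsilon,\delta$. It is a reweighting with outer conductance $\widetilde O(\epsilon\delta)$ and inner conductance $\Omega(1)$ [6, Thm. 1.6]. They derive it from a result that turns any labeling with error $\gamma$ into a reweighting with outer conductance $O(\gamma)$ [6, Thm. 1.7]. To our knowledge, it has remained open whether either result can be freed of its dependence on $k$, and whether $\phi$ can be preserved.

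Our proofs borrow several ideas. Exhaustive search over small random components is due to Beck [2]. Comparing a smallest correction with the true error, one component at a time, comes from the analysis of minimum-weight decoding [9, 12]. Maintaining an optimum while vertices are added one by one is in the spirit of iterative compression [16]. Lemma 3.6 is a localized form of expander pruning [17].

### 1.2. Problem Setup

Let $G=(V,E)$ be a simple graph with $n$ vertices and degrees at most $d$, where $d\ge3$. For $T,T'\subseteq V$ put
$$w(T,T'):=\frac1d\,\big|\{(u,v)\in T\times T': uv\in E\}\big|,$$
so that $w(v,V)\le1$ for each vertex $v$. A set $P$ is a *$\phi$-expander* if
$$w(T,P\setminus T)\ge\phi\min\{|T|,|P\setminus T|\}\qquad\text{for all }T\subseteq P.$$
A *$(k,\epsilon,\phi)$-clustering* is a partition of $V$ into nonempty $\phi$-expanders $C_1,\dots,C_k$ with $w(C_i,V\setminus C_i)\le\epsilon|C_i|$. This covers the regular and the bounded-degree graphs of [6].

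The algorithm sees $G$, the number $\phi$ and labels $y:V\to\{1,\dots,k\}$. The true labeling $\sigma$ equals $i$ on $C_i$, and
$$B:=\{v:y_v\ne\sigma_v\}$$
is the set of corrupted vertices. A *reweighting* gives each edge a weight in $[0,1]$. Its clusterings are defined as above, with each edge counted by its weight and the same normalization by $d$.

**Problem 1.1 (Cluster refinement).** For which $\epsilon'$ and $\phi'$ can a polynomial-time algorithm produce a reweighting that has a $(k,\epsilon',\phi')$-clustering? How must these values depend on $k$? ◇

A partition of $V$ into $k$ sets that are $\phi'$-expanders gives $\epsilon'=0$, since we may delete all edges between the parts.

### 1.3. Main Contributions

The following informal statement combines Theorems 3.3 and 3.10.

**Main Theorem.** *Fix $\phi>0$ and $\eta>0$. Suppose that the label errors are independent with probability at most $\delta\le\delta_0(\phi,\eta)$, and that every cluster has at least $\Xi(\phi,\eta)\log^2n$ vertices. Then a polynomial-time algorithm finds, with high probability, a partition into $k$ sets that are $(1-\eta)\phi$-expanders. On this event its expected misclassification rate is $O(\epsilon\delta)$. No constant depends on $k$, $d$, $\epsilon$ or the ratio of the cluster sizes.*

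*If instead an arbitrary $\gamma$ fraction of each cluster is mislabeled, and $\epsilon,\gamma$ are small, then $(\epsilon',\phi')=(0,\phi/2k)$ is attainable in polynomial time. Attaining $(O(\gamma),108\phi/k)$ in general would imply P = NP.*

Three consequences are worth noting.

- The refinement question of [6] has a positive answer for every $k$. Even for constant $k$, the outer conductance improves from $\widetilde O(\epsilon\delta)$ to zero and $\phi$ is nearly preserved.
- The first part allows $\epsilon>\phi$. The graph need not have a sparse cut at all.
- No efficient reduction that uses only the error rate of a labeling can give the first part, unless P = NP. The same holds for algorithms that ignore the labels.

Section 2 describes the algorithm. Section 3 states the theorems and derives them from lemmata, and Section 4 lists the remaining questions. The lemmata are proved in Appendix A, and Appendix B records the standard facts we use.

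## 2. Formulation Of Refinement As Label Repair

Write $\Gamma(X)$ and $\Gamma^2(X)$ for the sets of vertices within distance $1$ and $2$ of $X$. The *classes* of a labeling $\tau$ are the sets $\tau^{-1}(i)$. Logarithms are natural. Fix a tolerance $0<h\le\phi/8$, and set
$$\psi:=\phi-6h,\qquad \Lambda:=\frac3{h^4},\qquad \beta:=\frac1{26\Lambda},\qquad L:=\frac{3\log n}{hd}.$$
Let $w_\tau$ be defined like $w$, but counting only edges whose ends have the same label under $\tau$. Our goal is to make
$$f_\tau(T):=w_\tau(T,V\setminus T)-\psi|T|$$
nonnegative on all sets that are not too large. For disjoint $T,T'$,
$$f_\tau(T\cup T')=f_\tau(T)+f_\tau(T')-2w_\tau(T,T').\tag{2.1}$$

### 2.1. The Initial Labeling

A label $i$ is *supported* at $v$ if $w(v,y^{-1}(i))\ge\phi-2h$. Put $\alpha_v:=y_v$ if $y_v$ is supported at $v$, or if no label is. Otherwise let $\alpha_v$ be the least supported label. This step deals with vertices that have few corrupted neighbors.

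### 2.2. The Repairs

Further changes are allowed only near a set $X$ of *centers*, in the region
$$Z(X):=\Gamma(X)\cup\{v:w(v,\Gamma(X))>h\}.$$
The map $Z$ is monotone, and whether $v\in Z(X)$ depends only on the centers within distance $2$ of $v$. At most $|\Gamma(X)|/h$ vertices satisfy $w(v,\Gamma(X))>h$. Hence
$$Z(X)\subseteq\Gamma^2(X),\qquad |Z(X)|\le(d+1)(1+1/h)|X|\le\frac{2d}h|X|.\tag{2.2}$$
A *repair* is a pair $(X,\tau)$ such that
$$\Delta(\tau):=\{v:\tau_v\ne\alpha_v\}\subseteq Z(X).$$
Its cost is $|X|$. Counting centers, and not changed labels, is what makes the noise threshold independent of $d$.

### 2.3. The Algorithm

A set is *linked* if it is connected in the graph joining vertices at distance at most $5$ in $G$. That graph has degrees at most $d^5$. A *window* is a linked set, possibly empty, with at most $26\Lambda L$ vertices. Every window $S$ satisfies
$$d|S|\le234h^{-5}\log n.\tag{2.3}$$

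Order the vertices as $v_1,\dots,v_n$ and let $V_t:=\{v_1,\dots,v_t\}$. Start from $(X,\tau)=(\emptyset,\alpha)$. At step $t=1,\dots,n$, call a repair $(X',\tau')$ a *candidate* if it satisfies both of the following conditions.

- **(C1)** $|X'\setminus X|\le10L$, and for some window $S$ we have $X'\triangle X\subseteq S$ and $\tau'=\tau$ outside $Z(S)$.
- **(C2)** $f_{\tau'}(T)\ge0$ for every window $S'$ and every $T\subseteq\Gamma^2(S')\cap(V_t\cup\Delta(\tau'))$.

Replace $(X,\tau)$ by a candidate of least cost. If there is none, stop and return $y$. After step $n$, return $\tau$.

**Proposition 2.1.** *The algorithm can be implemented deterministically in time $n^{O(h^{-7})}$, for all $k$ and $d$.*

The proof is in Appendix A.1.

## 3. Guarantees For Refinement

We treat independent errors in Subsection 3.1 and arbitrary errors in Subsection 3.2.

### 3.1. Independent Label Errors

**Assumption 3.1.** The sets $C_1,\dots,C_k$ form a $(k,\epsilon,\phi)$-clustering, and $|C_i|\ge3\cdot10^5\,h^{-10}\log^2n$ for every $i$.

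**Assumption 3.2.** The labels $y_v$ are independent, and $\mathbb P(y_v\ne\sigma_v)\le\delta$ for all $v$, where
$$\delta\le e^{-2}h\,d^{-624/(h^5d)}.\tag{3.1}$$

Condition (3.1) holds for all $d$ if $\delta\le h\exp(-2-230h^{-5})$. For $d$ large in terms of $h$, it holds if $\delta\le h/8$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2 there is an event $\mathcal G$, of probability at least $1-n^{-2}$, on which all $k$ classes of the output $\tau$ are nonempty $(\phi-6h)$-expanders. Moreover,*
$$\mathbb E\big[\,|\{v:\tau_v\ne\sigma_v\}|\,\mathbf 1_{\mathcal G}\big]\le(1+\rho)\,\delta n\min\Big\{1,\frac{\epsilon}{\phi-6h}\Big\},\qquad \rho:=\frac{2e^2}h\,d^{24\Lambda}e^{-hd}.$$

For fixed $h$, the number $\rho$ is bounded in $d$ and tends to zero as $d\to\infty$. Taking $h=\eta\phi/8$ with $\eta\le1$ gives the first part of the Main Theorem.

The idea is as follows. A valid repair is obtained by placing centers where corrupted vertices concentrate, and such places are rare. Expansion constraints involve arbitrarily large sets, but the slack between $\phi$ and $\psi$ splits them into separate constraints on small blocks. A cheapest repair costs no more than this valid repair on any block, so its centers are rare too. Adding one vertex to $V_t$ therefore requires changing only one block, which exhaustive search can do.

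#### 3.1.1. Proof of Theorem 3.3

We begin with a reference repair, which is unknown to the algorithm. Start with $X^*=\emptyset$. While some vertex $v$ has $w(v,B\setminus\Gamma(X^*))>h$, add the first such $v$ to $X^*$. Let $\tau^*$ equal $\sigma$ on $Z(X^*)$ and $\alpha$ elsewhere. Denote its classes by $P_i^*$, and put $M:=\{v:\tau^*_v\ne\sigma_v\}$.

The lemmata below hold under the assumptions of the theorem and are proved in Appendix A.2.

**Lemma 3.4.** *We have $M\subseteq B$. Each $P_i^*$ is a $(\phi-4h)$-expander with $|P_i^*|\ge\frac78|C_i|$ and $|M\cap P_i^*|\le\frac14|P_i^*|$.*

Call $T$ *small* if $|T\cap P_i^*|\le|P_i^*|/2$ for every $i$. Lemma 3.4 gives
$$f_{\tau^*}(T)\ge2h|T|\qquad\text{for all small }T.\tag{3.2}$$
Singletons are small. So is $\Gamma^2(S)$ for every window $S$, by (2.3), Assumption 3.1 and the bound $|\Gamma^2(S)|\le2(d|S|)^2$.

Call $X$ *$a$-sparse* if
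$$|X\cap S|\le a(\beta|S|+L)\qquad\text{for every linked }S.$$
The union of an $a$-sparse set and an $a'$-sparse set is $(a+a')$-sparse. Let $\mathcal G$ be the event that $X^*$ is $1$-sparse.

**Lemma 3.5.** *We have $\mathbb P(\mathcal G)\ge1-n^{-2}$. For each $v$, the probability that $v$ belongs to a linked set $S$ with $|S|\le3\Lambda|S\cap X^*|$ is at most $\rho\delta$.*

The remaining lemmata are deterministic and assume that $\mathcal G$ occurs.

**Lemma 3.6.** *Let $\bar X\supseteq X^*$ be $13$-sparse. There are disjoint nonempty sets, called the blocks of $\bar X$, which cover $Z(\bar X)$ and have the following properties.*

1. *Each block $A$ has a window $S_A$ with $\bar X\cap A\subseteq S_A$, $\;A\subseteq\Gamma^2(S_A)$ and $|S_A|\le\Lambda|\bar X\cap A|$.*
2. *$Z(X)\cap A=Z(X\cap A)$ for every $X\subseteq\bar X$ and every block $A$.*
3. *If $\tau=\alpha$ outside $Z(\bar X)$ and $T$ is small, then $f_\tau(T)\ge\sum_Af_\tau(T\cap A)$. For such $\tau$, the term indexed by $A$ depends on $\tau$ only through its restriction to $A$.*

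A repair $(X,\tau)$ is *$t$-feasible* if $f_\tau(T)\ge0$ for all small $T\subseteq V_t\cup\Delta(\tau)$. It is *$t$-optimal* if it has least cost among the $t$-feasible repairs whose centers are $12$-sparse. By (3.2), $(X^*,\tau^*)$ belongs to this family, so $t$-optimal repairs exist.

**Lemma 3.7.** *If $(X,\tau)$ is $t$-optimal, then $X$ is $2$-sparse, and $|X\cap A|\le|X^*\cap A|$ for every block $A$ of $X\cup X^*$.*

**Lemma 3.8.** *The algorithm completes every step, and after step $t$ its repair is $t$-optimal.*

**Lemma 3.9.** *If $\bar X$ is $3$-sparse, then $|Z(\bar X)\cap P_i^*|\le\frac14|P_i^*|$ for every $i$.*

We now prove the theorem. On $\mathcal G$ the final repair $(X,\tau)$ is $n$-optimal, so $f_\tau(T)\ge0$ for every small $T$. The set $\bar X:=X\cup X^*$ is $3$-sparse, and $\tau=\tau^*$ outside $D:=Z(\bar X)$.

By Lemma 3.9, the class $P_i$ of $\tau$ is nonempty and contains at most a quarter of $P_j^*$ for each $j\ne i$. For any $T\subseteq P_i$, one of $T$ and $P_i\setminus T$ is therefore small. Hence $P_i$ is a $\psi$-expander.

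Let $W:=\{v:\tau_v\ne\sigma_v\}$, so that $W\subseteq M\cup D\subseteq B\cup D$. Suppose $v\in D$ lies in the block $A$, and let $m:=|X^*\cap A|$. Lemmata 3.6 and 3.7 give $1\le|\bar X\cap A|\le2m$. Thus $S_A\cup\{v\}$ is linked, has at most $3\Lambda m$ vertices, and contains at least $m$ vertices of $X^*$. By Lemma 3.5,
$$\mathbb P(\{v\in W\}\cap\mathcal G)\le(1+\rho)\delta\qquad\text{for every }v.\tag{3.3}$$
Summing over $v$ gives the first term of the minimum.

By Lemmata 3.4 and 3.9, $W$ is small. If $v\in W$, $u\notin W$ and $\tau_u=\tau_v$, then $\sigma_u\ne\sigma_v$. Consequently, on $\mathcal G$,
$$\psi|W|\le w_\tau(W,V\setminus W)\le\sum_{v\in W}w(v,V\setminus C_{\sigma_v}).$$
The same sum over all $v\in V$ is at most $\epsilon n$. Taking expectations with (3.3) gives the second term. ∎

### 3.2. Arbitrary Label Errors

We now assume only that $|B\cap C_i|\le\gamma|C_i|$ for every $i$. We say that such labels have *error $\gamma$*.

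**Theorem 3.10.**

*(a) Suppose $G$ has a $(k,\epsilon,\phi)$-clustering with $\epsilon\le\phi/(8k)$, and the labels have error $1/8$. Then a partition into $k$ nonempty $\frac{\phi}{2k}$-expanders can be found in polynomial time.*

*(b) For every $k$ divisible by $4$ there are $d$ and $\phi>0$ with the following property. Fix $K\ge0$ and $\epsilon>0$, and then any sufficiently small $\gamma>0$. Suppose a polynomial-time algorithm, given a graph of degree at most $d$ with a $(k,\epsilon,\phi)$-clustering and labels of error $\gamma$, always outputs a reweighting that has a $(k,K\gamma,108\phi/k)$-clustering. Then* P = NP.

Part (a) combines the local improvement argument of [14] with the moves of [4]. We include it to show that the order $\phi/k$ in (b) is sharp. In (b) the algorithm need not find the new clustering, and that clustering need not be close to the true one.

**Remark 3.11.** For fixed $k$, the hard instances have constant $d$ and $\phi$ and clusters of linear size. Large instances therefore satisfy Assumption 3.1, and Theorem 3.3 solves them from independent labels at a constant noise rate. ◇

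#### 3.2.1. Proof of Theorem 3.10

**Part (a).** Put $\lambda:=\phi/(2k)$ and consider the energy
$$\frac1d\big|\{uv\in E:\tau_u\ne\tau_v\}\big|+\lambda\big|\{v:\tau_v\ne y_v\}\big|.$$
A move assigns one label to all vertices of a chosen set. Apply improving moves until none remains, using Fact B.2. The energy takes at most $(|E|+1)(n+1)$ values, so this takes polynomial time. Let $P_1,\dots,P_k$ be the final classes.

Assigning the label $i$ to $C_i\setminus P_i$ changes the energy by at most
$$\epsilon|C_i|+\lambda\big(2|B\cap C_i|-|C_i\setminus P_i|\big).$$
This quantity is nonnegative, so $|C_i\setminus P_i|\le|C_i|/2$. In particular $P_i\ne\emptyset$.

Let $T\subseteq P_i$. After replacing $T$ by $P_i\setminus T$ if necessary, $T$ contains at most half of every cluster. Hence $w(T,V\setminus T)\ge\phi|T|$. Assigning a label $j\ne i$ to $T$ does not lower the energy, so
$$w(T,P_j)\le w(T,P_i\setminus T)+\lambda|T|.$$
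Summing over $j\ne i$ gives $\phi|T|\le k\,w(T,P_i\setminus T)+k\lambda|T|$, which proves (a).

**Part (b).** We use the following construction, proved in Appendix A.3.

**Lemma 3.12.** *For $k$ divisible by $4$ there are integers $d,c_1,c_2$ such that the following holds with $\phi=1/(9d)$. Let $F$ be a CNF formula in $\nu$ variables. Suppose each clause has at most three literals, on distinct variables, and each variable lies in at most three clauses. For $N\ge c_1\nu$ one can construct, in time polynomial in $N$, a graph of degree at most $d$ with at most $c_2N$ vertices. Each truth assignment $a$ determines an efficiently computable labeling $\sigma^a$, and:*

1. *If $a$ satisfies $F$, the classes of $\sigma^a$ have at least $N$ vertices each and form a $(k,c_1\nu/N,\phi)$-clustering.*
2. *Changing $m$ variables of $a$ changes $\sigma^a$ on at most $c_1m$ vertices.*
3. *From any reweighting that has a $(k,\epsilon',108\phi/k)$-clustering, one can compute in polynomial time all but $c_2d\epsilon'N$ of the values of some satisfying assignment.*

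Fix an integer $R>\max\{1,3c_1c_2dK\}$ and take $\gamma\le\min\{1,\epsilon\}/(R+1)$. Suppose we are given CNF formulas $F_1,\dots,F_R$, at least one of them satisfiable. We show how to discard one while retaining a satisfiable one.

Give the formulas disjoint variables and introduce selectors $z_1,\dots,z_R$. Write a CNF saying that some $z_j$ is true and that each $z_j$ implies $F_j$. Split long clauses using auxiliary variables. Then replace each variable by one copy per occurrence, with the copies tied by a cycle of implications [20]. Let $\ell$ be the number of variables at this point. Lengthen the cycle of each selector to exactly $\ell$ copies, and call the result $F$.

The formula $F$ has $\nu\le(R+1)\ell$ variables. It has a satisfying assignment $a$ with exactly one true selector, and so with at most $2\ell$ true variables.

Apply Lemma 3.12 with $N=\lceil2c_1\ell/\gamma\rceil$, so that $c_1\nu/N\le\min\{1,\epsilon\}$. Then $\sigma^a$ gives a $(k,\epsilon,\phi)$-clustering. The labeling of the all-false assignment differs from $\sigma^a$ on at most $2c_1\ell\le\gamma N$ vertices, so it has error $\gamma$.

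Run the assumed algorithm with this labeling. By Lemma 3.12(3), we learn a satisfying assignment except on at most
$$c_2dK\gamma N\le3c_1c_2dK\ell<R\ell$$
variables. We therefore learn the value of some selector $z_j$. If it is false, discard $F_j$. If it is true, discard any other formula.

This decides satisfiability by the usual pruning of a self-reduction [7]. Assign the variables of a given formula one at a time, keeping a list of partial assignments. After each branching, shorten the list to fewer than $R$ entries by the procedure above. If a call fails or exceeds its time bound, none of its formulas is satisfiable and any may be discarded. At the end, check the remaining assignments directly. ∎

## 4. Conclusions

With independent label noise below a constant threshold, a clustered graph can be cut into its $k$ expanders in polynomial time with almost no loss of inner conductance. With arbitrary label errors, a loss of order $k$ is sufficient for small $\epsilon$ and, unless P = NP, necessary.

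Several questions remain. Our running time has a large exponent, and for small degrees the noise threshold is exponentially small in a power of $1/h$. A practical algorithm would have to improve both. Lemma 3.6 uses the fact that the graph is simple, so Theorem 3.3 does not cover weighted input graphs. Finally, $\phi$ depends on $k$ in Theorem 3.10(b). That theorem rules out any factor better than order $1/k$, but not a guarantee such as $\phi^2$.

## Appendix A. Proof of Lemmata

### A.1. Proof of Proposition 2.1

By Fact B.1 and (2.3) there are $n^{O(h^{-5})}$ windows, and they can be listed by adding one vertex at a time. Condition (C2) can be checked with one minimum cut per window, by Fact B.2.

It remains to list the candidates for a given window $S$. There are at most $2^{|S|}$ choices of $X'$ and at most $2^{|Z(S)|}$ choices of $U:=\Delta(\tau')\cap Z(S)$. By (2.2) and (2.3), $|Z(S)|=O(h^{-6}\log n)$. The set $U$ determines $\tau'$ outside $U$.

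We encode $\tau'$ on $U$ by a short binary string. Let $T\subseteq U$ be the set of vertices whose labels are not yet known. Take the first pair $(v,i)$, not used before, such that $v\in T$ and $v$ has weight at least $\psi$ to vertices known to have label $i$. Record whether $\tau'_v=i$, and if so remove $v$ from $T$.

While $T\ne\emptyset$, such a pair exists. Indeed, (C2) gives $f_{\tau'}(T)\ge0$, so $(v,\tau'_v)$ qualifies for some $v\in T$. Each vertex occurs in at most $1/\psi\le1/(2h)$ pairs. The string therefore has length $O(h^{-7}\log n)$, and we can try all strings of that length. ∎

### A.2. Proofs of Lemmata 3.4–3.9

Two of the proofs use a covering observation.

**Lemma A.1.** *Let $A$ be connected in $G$ and let $X_0\subseteq\Gamma^2(A)$. Suppose every $v\in A\setminus\Gamma^2(X_0)$ has $w(v,A)\ge h$. Then there is a linked set $S\supseteq X_0$ with $A\subseteq\Gamma^2(S)$ and $|S|\le|X_0|+|A|/(hd)$.*

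*Proof.* Let $I$ be a maximal subset of $A\setminus\Gamma^2(X_0)$ with pairwise distances at least $3$. Its vertices have disjoint neighborhoods, each containing at least $hd$ vertices of $A$. So $|I|\le|A|/(hd)$.

Put $S:=X_0\cup I$. By maximality $A\subseteq\Gamma^2(S)$, and also $S\subseteq\Gamma^2(A)$. Points of $S$ within distance $2$ of equal or adjacent vertices of $A$ are within distance $5$ of each other. Since $A$ is connected, $S$ is linked. ∎

#### A.2.1. Proof of Lemma 3.4

Every vertex satisfies $w(v,C_{\sigma_v})\ge\phi$ and $w(v,B\setminus\Gamma(X^*))\le h$. If $v\notin Z(X^*)$, then $w(v,B)\le2h$, so $\sigma_v$ is supported at $v$. For such $v$ the label $\alpha_v$ is supported, and it equals $\sigma_v$ unless $v\in B$. Thus $M\subseteq B\setminus Z(X^*)$, and
$$w(u,M)\le h\quad(u\in V),\qquad w(v,C_i\setminus B)\ge\phi-4h\quad(v\in M\cap P_i^*).\tag{A.1}$$
Counting edges from both ends gives
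$$\phi|M\cap C_i|\le h|C_i|,\qquad(\phi-4h)|M\cap P_i^*|\le h|C_i\setminus B|\le h|P_i^*|.$$
Since $\phi\ge8h$, both size bounds follow.

Let $T\subseteq P_i^*$, and put $T_1:=T\cap C_i$ and $T_2:=T\setminus C_i\subseteq M$. Passing to the complement in $P_i^*$ if necessary, assume $|T_1|\le|C_i|/2$. The set $U:=C_i\setminus(M\cup T)$ lies in $P_i^*\setminus T$. The expansion of $C_i$ and (A.1) give
$$w(T_1,U)\ge(\phi-h)|T_1|,\qquad w(T_2,U)\ge(\phi-4h)|T_2|-h|T_1|.$$
Their sum is at least $(\phi-4h)|T|$. ∎

#### A.2.2. Proof of Lemma 3.5

Let $r:=\lceil hd\rceil$. When a vertex joins $X^*$, it has at least $r$ corrupted neighbors that are not adjacent to earlier centers. So if a fixed set $Y$ of $m$ vertices lies in $X^*$, then at least $mr$ of its at most $md$ neighbors are corrupted. Hence
$$\mathbb P(Y\subseteq X^*)\le\binom{md}{mr}\delta^{mr}\le p^m,\qquad p:=(e\delta/h)^r.$$
Condition (3.1) gives $e\delta/h\le e^{-1}$ and $p\le e^{-hd}d^{-8/\beta}$.

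Fix a vertex $v$. By Fact B.1, the number of pairs $Y\subseteq S$, with $S$ a linked $j$-set containing $v$, is at most $(2ed^5)^j\le2^{-j}d^{8j}$. Therefore
$$1-\mathbb P(\mathcal G)\le n\sum_{j\ge1}2^{-j}d^{8j}p^{\beta j+L}\le ne^{-hdL}=n^{-2}.$$
The second probability in the lemma is at most
$$\sum_{m\ge1}\ \sum_{1\le j\le3\Lambda m}2^{-j}d^{8j}p^m\le\sum_{m\ge1}(d^{24\Lambda}p)^m\le2d^{24\Lambda}p,$$
because $p\le d^{-208\Lambda}$. Finally, $p\le(e\delta/h)e^{-(r-1)}\le(e^2\delta/h)e^{-hd}$. ∎

#### A.2.3. Proof of Lemma 3.6

Put $D:=Z(\bar X)$. The blocks will be the connected components of the subgraph induced by a set $H\supseteq D$.

*Step 1: property (2).* This holds for the components of any $H\supseteq D$. If $v\in H$ is within distance $2$ of a center $x\in\bar X$, then a path inside $\Gamma(x)\cup\{v\}\subseteq H$ joins them. So all centers that affect whether $v\in Z(X)$ lie in the component of $v$. As $Z(X)\subseteq H$, property (2) follows.

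*Step 2: a criterion for property (1).* Suppose that $H\supseteq D$ satisfies
$$w(v,H)\ge h\qquad\text{for all }v\in H\setminus D.\tag{A.2}$$
Let $A$ be a component with $|A|\le|D\cap A|/h^2$, and put $m:=|\bar X\cap A|$. Step 1 and (2.2) give $|A|\le2dm/h^3$. Lemma A.1, with $X_0=\bar X\cap A$, yields a linked set $S_A\supseteq X_0$ with $A\subseteq\Gamma^2(S_A)$ and $|S_A|\le\Lambda m$.

Sparsity gives $m\le13(\beta\Lambda m+L)=m/2+13L$, so $m\le26L$. Hence $S_A$ is a window, property (1) holds for $A$, and $A$ is small.

*Step 3: choice of $H$.* Define $w_0$ like $w$, counting the edges that touch $D$ or whose ends have equal labels under $\tau^*$. Put $f_0(T):=w_0(T,V\setminus T)-\psi|T|$. This function satisfies the analogue of (2.1), and $f_0(T)\ge2h|T|$ for small $T$ by (3.2).

Call $H\supseteq D$ *admissible* if (A.2) holds and each component $A$ is small with $f_0(A)\le|D\cap A|$. Its components then satisfy
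$$|A|\le\frac{|D\cap A|}{2h},\tag{A.3}$$
so Step 2 applies to them. The set $D$ is admissible, by Step 2 and the bound $f_0(A)\le|A|$. Take a maximal admissible $H$. We claim that
$$f_0(T)\ge2w_0(T,H)\qquad\text{for all small }T\subseteq V\setminus H.\tag{A.4}$$

Suppose not, and let $T$ be an inclusion-minimal counterexample. Both sides of (A.4) are additive over the components of $T$, so $T$ is connected. Put $H':=H\cup T$. For $v\in T$, minimality gives
$$f_0(H')<f_0(H)\le f_0(H'\setminus\{v\}).$$
Thus $2w_0(v,H')>f_0(\{v\})\ge2h$, and $H'$ satisfies (A.2).

The only new component is $A=T\cup A_0$, where $A_0$ is the union of the old components adjacent to $T$. It satisfies $f_0(A)<f_0(A_0)\le|D\cap A|$. Also,
$$2h|T|\le f_0(T)<2w_0(T,A_0)\le2|A_0|.$$
With (A.3), this gives $|A|\le(1+1/h)|A_0|\le|D\cap A|/h^2$. By Step 2, $A$ is small. So $H'$ is admissible, contradicting maximality.

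*Step 4: property (3).* Let $\tau=\alpha=\tau^*$ outside $D$. Then $w_\tau\le w_0$, with equality on edges avoiding $H$. For small $T$ put $T':=T\setminus H$. By (2.1),
$$f_\tau(T)-f_\tau(T\cap H)\ge w_\tau\big(T',V\setminus(H\cup T')\big)-w_\tau(T',H)-\psi|T'|\ge f_0(T')-2w_0(T',H),$$
and the right side is nonnegative by (A.4).

No edges join different blocks, so $f_\tau(T\cap H)=\sum_Af_\tau(T\cap A)$. Every neighbor of a block that is outside it lies outside $H$, where $\tau=\alpha$. Hence each term depends only on the restriction of $\tau$ to its block. ∎

#### A.2.4. Proof of Lemma 3.7

We first show that repairs can be glued along blocks. Let $\bar X$ be as in Lemma 3.6. For each block $A$, choose a repair $(X_A,\tau_A)$ with $X_A\subseteq\bar X$. Assume it is $t$-feasible, or that it is $(t-1)$-feasible and $v_t\notin A$.

Let $X':=\bigcup_A(X_A\cap A)$. Let $\tau'$ equal $\tau_A$ on each $A$ and $\alpha$ elsewhere. This is a repair by Lemma 3.6(2). For small $T\subseteq V_t\cup\Delta(\tau')$, Lemma 3.6(3) gives
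$$f_{\tau'}(T)\ge\sum_Af_{\tau_A}(T\cap A)\ge0.$$
So the glued repair is $t$-feasible.

Now let $(X,\tau)$ be $t$-optimal, and take $\bar X=X\cup X^*$, which is $13$-sparse. Call a block *kept* if $|X\cap A|\le|X^*\cap A|$. Glue $(X,\tau)$ on the kept blocks to $(X^*,\tau^*)$ on the others, and call the result $(X',\tau')$.

We check that $X'$ is $2$-sparse. Given a linked set $S$, form $S'$ by adding $S_A$ for each kept block $A$ that meets $S\cap X$. The set $S'$ is linked. Put $m:=|X^*\cap S'|$. Comparing block by block gives $|X'\cap S|\le m$.

Each added window has at most $2\Lambda|X^*\cap A|$ vertices, so $|S'|\le|S|+2\Lambda m$. Since $X^*$ is $1$-sparse,
$$m\le\beta|S|+m/13+L.$$
Thus $m\le2(\beta|S|+L)$, as required.

Optimality now gives $|X'|\ge|X|$. Any block that is not kept would make $|X'|<|X|$. So all blocks are kept and $X'=X$. ∎

#### A.2.5. Proof of Lemma 3.8

The repair $(\emptyset,\alpha)$ is $0$-optimal. Suppose the current repair $(X,\tau)$ is $(t-1)$-optimal, so that $X$ is $2$-sparse.

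By (C1), the centers of every candidate are $12$-sparse. Apply Lemma 3.6 to their union with $X^*$. Properties (1) and (3), together with (C2), show that the candidate is $t$-feasible. It therefore suffices to find a $t$-optimal candidate.

Let $(X',\tau')$ be any $t$-optimal repair. By Lemma 3.7, $\bar X:=X\cup X'\cup X^*$ is $5$-sparse. Let $A$ be its block containing $v_t$. If there is none, take $A=S_A=\emptyset$.

Glue $(X,\tau)$ on $A$ to $(X',\tau')$ on the other blocks. The result is $(t-1)$-feasible with $4$-sparse centers. By the optimality of $(X,\tau)$,
$$|X\setminus A|\le|X'\setminus A|.$$
Now glue in the opposite way, with $(X',\tau')$ on $A$ and $(X,\tau)$ on the other blocks. The result $(X'',\tau'')$ is $t$-feasible with $4$-sparse centers, and $|X''|\le|X'|$. It is therefore $t$-optimal.

It satisfies (C2), because every set tested there is small. For (C1), put $m:=|\bar X\cap A|$. Then $m\le5(\beta\Lambda m+L)$, so $m\le10L$. We have $X''\triangle X\subseteq\bar X\cap A\subseteq S_A$. Finally, $\tau''$ differs from $\tau$ only on
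$$Z(\bar X)\cap A=Z(\bar X\cap A)\subseteq Z(S_A).\qquad∎$$

#### A.2.6. Proof of Lemma 3.9

By Lemma 3.4, $A:=P_i^*$ is connected and $w(v,A)\ge h$ for all $v\in A$. Let $X_0:=\bar X\cap\Gamma^2(A)$ and $m:=|X_0|$. Lemma A.1 and sparsity give
$$m\le3\beta\Big(m+\frac{|A|}{hd}\Big)+3L,\qquad\text{so}\qquad m\le\frac{6\beta|A|}{hd}+6L.$$
By (2.2),
$$|Z(\bar X)\cap A|\le|Z(X_0)|\le\frac{12\beta}{h^2}|A|+\frac{36\log n}{h^2}.$$
Each term on the right is at most $|A|/8$, by the choice of $\beta$ and Assumption 3.1. ∎

### A.3. Proof of Lemma 3.12

*The graph.* Write $k=4s$ and split the labels into sets $I,J$ of size $2s$. For each variable $x$ and each $(i,j)\in I\times J$, create a *switch* vertex $x_{ij}$.

- A *star* of the literal $x$ is a set $\{x_{ij}:j\in J'\}$, where $i\in I$, $J'\subseteq J$ and $|J'|=s$. Its *index* is $i$.
- A star of $\neg x$ is a set $\{x_{ij}:i\in I'\}$, where $j\in J$, $I'\subseteq I$ and $|I'|=s$. Its index is $j$.

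For each clause, and each choice of one star per literal, create a *test* vertex adjacent to the switches of those stars. A switch is adjacent to at most $b:=3\big(2s\binom{2s}s\big)^3$ tests. Put $q:=sb$. Attach $s$ new leaves to each test and $q$ new leaves to each switch. The number $g$ of vertices created so far is $O_k(\nu)$.

For each label $c$, add a *core* $Q_c$, a copy of the expander in Fact B.3 with between $N$ and $c_0N$ vertices. Join $x_{ij}$ to $q$ vertices of $Q_i$ and to $q$ vertices of $Q_j$. These vertices are its *ports*. All ports are distinct, and ports in the same core are at distance greater than $2s$ within that core.

Each core needs at most $g$ ports. Choose $c_1$ so large that $16d_0^{2s+1}g\le c_1\nu$. The ports can then be selected greedily. All degrees are bounded by a number $d$ depending only on $k$, and there are $n\le c_2N$ vertices.

*The labelings.* The labeling $\sigma^a$ gives $Q_c$ the label $c$. It gives $x_{ij}$ the label $i$ if $x$ is true, and $j$ otherwise. A test receives the index of the star of its first true literal, or the label $1$ if no literal is true. Leaves receive the labels of their parents. Property (2) holds after enlarging $c_1$.

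*Property (1).* Suppose $a$ satisfies $F$. Each vertex outside the cores can send one unit of flow, within its class, to the ports of its core. Leaves send to their parents. Each test passes at most $2$ units to each switch of its chosen star. Each switch passes at most $(1+q+2b)/q\le4$ units to each of its ports in that core.

Let $T\subseteq C_c$ contain at most half of $Q_c$, which holds for $T$ or for its complement in $C_c$. Let $m$ be the number of edges from $T$ to $C_c\setminus T$. The expansion of the core and the flow give
$$|T\cap Q_c|\le m,\qquad|T\setminus Q_c|\le4m+4|T\cap Q_c|.$$
So $|T|\le9m$, and $C_c$ is a $1/(9d)$-expander. Every edge between classes touches one of the $g$ vertices outside the cores. Hence $w(C_c,V\setminus C_c)\le g\le c_1\nu$.

*Property (3): the cores.* Write $\omega(T,T')$ for the total new weight of the edges between disjoint sets, without division by $d$. Fix a $(k,\epsilon',108\phi/k)$-clustering of the reweighted graph. Each of its classes $P$ satisfies
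$$\omega(T,P\setminus T)\ge\frac3s|T|\qquad\text{for }T\subseteq P,\ |T|\le|P|/2.\tag{A.5}$$

A *piece* is a component, in the original graph, of the intersection of a class with a core. It is *principal* if it contains more than half of its class. A non-principal piece with $m$ ports has at most $ms/3$ vertices by (A.5), so $m\ge1$. If $m\ge2$, connectedness and the spacing of the ports would give it at least $ms$ vertices. It therefore has exactly one port and at most $s/3$ vertices.

Non-principal pieces cover at most $sg\le N/2$ vertices of a core, so every core contains a principal piece. There are $k$ cores, and each of the $k$ classes has at most one principal piece. Thus each core has exactly one, of size at least $N/2$. Name the classes after the corresponding cores. Inequality (A.5) applies to every subset of a class with at most $N/4$ vertices, which covers all sets used below. In particular, each leaf has the class of its parent.

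*Property (3): a satisfying assignment.* Suppose a switch $x_{ij}$ has a class other than $i$ and $j$. Let $T$ consist of the switch, its leaves and the adjacent pieces of its class, all of which are non-principal. Only edges to tests leave $T$ within the class. So (A.5) gives $b\ge3q/s=3b$, which is impossible.

Say that a star *fails* if none of its switches has the class given by its index. Its switches then have $s$ different classes. If at least half the switches of $x$ have classes in $J$, averaging over $i$ gives a failing star of $x$. Otherwise, averaging over $j$ gives a failing star of $\neg x$.

Set $x$ false if some star of $x$ fails, and true otherwise. Every false literal then has a failing star. If a clause were unsatisfied, some test would see only failing stars, and so would have at most three switch neighbors in its class. This test and its $s$ leaves would violate (A.5). The assignment therefore satisfies $F$.

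*Property (3): reading the assignment.* For a switch $u=x_{ij}$ and $c\in\{i,j\}$, let $O_c(u)$ be the set of vertices of $Q_c$ at distance less than $s$, within $Q_c$, from a port of $u$. Define
$$\kappa_c(u):=\min\big\{\omega(U,Q_c\setminus U):\ u\in U\subseteq\{u\}\cup O_c(u)\big\}.$$
This can be computed from the weights alone. Suppose $u$ has class $i$; the case of class $j$ is symmetric.

Take a minimizer $U$ for $\kappa_i(u)$. Let $T$ consist of the class-$i$ vertices of $U$, the leaves of $u$, and the class-$i$ pieces of $Q_j$ adjacent to $u$. Then $q\le|T|\le g+2gd_0^s\le N/4$. By (A.5), $\kappa_i(u)+b\ge3b$, so $\kappa_i(u)\ge2b$. The weights therefore reveal the class of $u$ unless also $\kappa_j(u)\ge2b$.

In that remaining case, let $U'$ consist of $u$ and the class-$i$ pieces of $Q_j$ adjacent to it. This set is allowed in the definition of $\kappa_j(u)$. The edges from $U'$ to $Q_j\setminus U'$ all join different classes, and they have total weight at least $2b\ge1$. By the spacing of the ports, these edge sets are disjoint for different switches.

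The total weight between classes is at most $d\epsilon'n$. So at most $d\epsilon'n\le c_2d\epsilon'N$ switches are not revealed. The value of a variable is determined by the classes of its switches, which proves property (3). ∎

## Appendix B. Summary of Standard Results

**Fact B.1** ([3, Lemma 2.1]). *In a graph with degrees at most $m$, where $m\ge2$, at most $(em)^j$ connected sets of $j$ vertices contain a given vertex.*

**Fact B.2** (see [4]). *The sum of a cut function with nonnegative weights and an additive set function can be minimized over the subsets of a given set by one minimum cut. In particular, for the energy of Subsection 3.2.1 and a fixed label, the best move can be found by one minimum cut.*

**Fact B.3** (see [10]). *There are absolute constants $c_0$ and $d_0\ge3$ with the following property. For every $N$ one can construct, in time polynomial in $N$, a simple graph with between $N$ and $c_0N$ vertices and degrees at most $d_0$, in which at least $|T|$ edges leave every set $T$ containing at most half the vertices.*

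## References

[1] A. Back de Luca, K. Fountoulakis and S. Yang, *Local graph clustering with noisy labels*, ICLR, 2024.

[2] J. Beck, *An algorithmic approach to the Lovász local lemma. I*, Random Structures Algorithms, 2 (1991).

[3] C. Borgs, J. Chayes, J. Kahn and L. Lovász, *Left and right convergence of graphs with bounded degree*, Random Structures Algorithms, 42 (2013).

[4] Y. Boykov, O. Veksler and R. Zabih, *Fast approximate energy minimization via graph cuts*, IEEE Trans. Pattern Anal. Mach. Intell., 23 (2001).

[5] Y. Deshpande, S. Sen, A. Montanari and E. Mossel, *Contextual stochastic block models*, NeurIPS, 2018.

[6] H. Fichtenberger, M. Kapralov, E. Kochetkova, S. Lattanzi, D. Mazzali and W. Wrzos-Kaminska, *Spectral clustering with side information*, arXiv:2511.17326, 2025.

[7] S. Fortune, *A note on sparse complete sets*, SIAM J. Comput., 8 (1979).

[8] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar and C. Sohler, *Spectral clustering oracles in sublinear time*, SODA, 2021.

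[9] D. Gottesman, *Fault-tolerant quantum computation with constant overhead*, Quantum Inf. Comput., 14 (2014).

[10] S. Hoory, N. Linial and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006).

[11] R. Kannan, S. Vempala and A. Vetta, *On clusterings: good, bad and spectral*, J. ACM, 51 (2004).

[12] A. A. Kovalev and L. P. Pryadko, *Fault tolerance of quantum low-density parity check codes with sublinear distance scaling*, Phys. Rev. A, 87 (2013).

[13] E. Mossel and J. Xu, *Local algorithms for block models with side information*, ITCS, 2016.

[14] S. Oveis Gharan and L. Trevisan, *Partitioning into expanders*, SODA, 2014.

[15] R. Peng, H. Sun and L. Zanetti, *Partitioning well-clustered graphs: spectral clustering works!*, COLT, 2015.

[16] B. Reed, K. Smith and A. Vetta, *Finding odd cycle transversals*, Oper. Res. Lett., 32 (2004).

[17] T. Saranurak and D. Wang, *Expander decomposition and pruning: faster, stronger, and simpler*, SODA, 2019.

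[18] A. K. Sinop, *How to round subspaces: a new spectral clustering algorithm*, SODA, 2016.

[19] H. Sun, Y. Zhang and Y. Zhou, *Faster cluster decomposition with stronger bi-criteria guarantee*, arXiv:2611.06008, 2026.

[20] C. A. Tovey, *A simplified NP-complete satisfiability problem*, Discrete Appl. Math., 8 (1984).
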